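# Exact High-Resolution Limits of Distributed Quantization for Classifiers with Nonseparable Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $K$ nodes quantize disjoint groups of features, and a central node must reproduce the decision of a given binary classifier. We study the smallest population loss as the number of bits per feature grows. The features may have any continuous positive joint density on a cube, and the decision boundary is assumed nondegenerate. If the boundary is analytic and nowhere of the separable form $\sum_k\phi_k(x_k)=0$, we determine the optimal loss up to a factor $1+o(1)$, over all measurable encoders and all decoders. The limiting constant is an optimized integral over the decision boundary. It is the value of a convex program when each node holds one feature, and it has a closed form in Zador's constants for the excess Bayes risk. For the remaining nondegenerate boundaries, the same constant is correct within a factor $1-1/K$. For scalar nodes, any separable piece of boundary makes the exact formula fail for some density. We also solve two linear cases exactly. In one of them, the on-the-line quantizers of Hanna et al. asymptotically lose exactly one bit per node.

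## I. Introduction

For reconstruction, the trade-off between rate and distortion is well understood at high resolution. The formulas of Bennett and Zador give the leading term of the optimal distortion and say where to place the quantization points. Hanna, Ezzeldin, Sadjadpour, Fragouli and Diggavi [1] studied the corresponding problem when distributed nodes quantize their features for a pretrained classifier. They showed that minimizing the loss on a dataset is NP-hard, and they proposed heuristics that spend bits near the decision boundary. This leaves open how small the classification loss can be at a given rate, and which quantizers attain it.

Classification has a difficulty that reconstruction does not. Let $x_1,x_2$ be independent and uniform on $[0,1]$, let the classifier test whether $x_1>x_2$, and give each node a uniform quantizer with $M$ levels. The error is about $1/(2M)$ if the thresholds are aligned, $1/(3M)$ if their offset is random, and $1/(4M)$ if they are interleaved. The point densities are the same in all three cases. A converse must therefore control every way in which the nodes could coordinate the fine structure of their bins.

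We show that such coordination gives no first-order gain on an analytic boundary, unless part of that boundary is additively separable.

**Contributions.** The results concern two classes, a continuous positive density on a cube, and a boundary satisfying the nondegeneracy conditions (A1) and (A2) of Section III. The features may be dependent.

- For analytic, nowhere separable boundaries, we find the exact leading term of the optimal loss. The converse covers all measurable encoders and nodes with any number of features (Theorem 1).
- Without analyticity or nonseparability, we show that the same expression is correct within a factor $1-1/K$ (Theorem 1).
- We reduce the constant to a convex program for scalar nodes, and to a closed form for the excess Bayes risk (Theorem 2).
- For scalar nodes, we show that nonseparability is necessary for the formula to hold for every density. We also find the exact limit for comparing two features, and for thresholding the sum of $K$ uniform features at its median (Theorem 3).

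**Paper Organization.** Section II discusses earlier work and Section III sets up the problem. Section IV gives the general trade-off, and Section V treats separable boundaries. Three proofs are placed in the appendices.

## II. Related Work

**Distributed quantization for classification.** The model comes from [1], which also gives an algorithm that is optimal among *on-the-line* quantizers for two features. In these quantizers both nodes use the same thresholds. A regularized design for linear classifiers appears in [2]. These works design quantizers from a training set, whereas we characterize the population optimum over all encoders.

**Distributed detection.** With dependent observations, optimal design is NP-hard [3], and optimal bins can be disconnected even in Gaussian problems [4]. The high-rate analyses in [10]–[12] concern divergences and error exponents. We treat the single-shot error probability itself. To our knowledge, its optimal leading constant was not previously known in this setting.

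**Scalar and vector quantization.** The classical theory is in [5]–[7], and determinant formulas for locally quadratic distortion are in [9]. The closest work is by Misra, Goyal and Varshney [8], who analyze distributed scalar companders for the mean squared error of a smooth function. Condition (A2) is modelled on their equivalence-free condition. Their setting excludes discontinuous outputs, and offsets between quantizers do not affect their leading term. Interleaving the quantizers of different agents is a known device, used for example in [13]. Our achievability proof uses dithering [18].

**Weak convergence.** We describe fine structure by Young measures on rescaled patterns, an idea of Alberti and Müller [17]. We also need weak continuity of products on a curved hypersurface (Lemma 3). For three scalar variables this is a theorem of Joly, Métivier and Rauch [14], made quantitative by Christ [15]. We use it only as a tool, and we prove the form we need. That proof borrows the Cauchy–Schwarz doubling used for the Elekes–Szabó problem [16].

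## III. Notation and Problem Formulation

There are $K\ge2$ nodes, and node $k$ observes $x_k\in I_k=[0,1]^{d_k}$. The vector $x=(x_1,\dots,x_K)$ has a density $p$ that is continuous and strictly positive on the closed cube. The classifier outputs $\operatorname{sign}F(x)$, where $F$ is Lipschitz. We write $\nabla_kF$ for the gradient in $x_k$, and $F(a,v)$ when $x_k=a$ and $v$ collects the other blocks.

The encoder of node $k$ is any measurable map on $I_k$ with at most $M_k=2^{R_k}$ values. Its preimages are *bins*, and a product of $K$ bins is a *cell*. The decoder assigns a label $\hat y\in\{\pm1\}$ to each cell, which it can do by passing a suitable point to the classifier [1, Lemma 1]. For $s\in\{1,2\}$ the loss is
$$\mathcal L_s=\mathbb E\big[|F(x)|^{s-1}\,\mathbb I(\hat y\ne\operatorname{sign}F(x))\big].$$

The loss $\mathcal L_1$ is the probability that quantization changes the classifier's decision. If the labels are noisy and $F(x)=\mathbb P(y=1|x)-\mathbb P(y=-1|x)$, then $\mathcal L_2$ is the misclassification probability minus the Bayes error.

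Fix $\alpha_1,\dots,\alpha_K>0$. Let $\mathcal L_s^\star(\delta)$ be the infimum of $\mathcal L_s$ when $M_k=\lfloor\alpha_k\delta^{-d_k}\rfloor$. Thus each feature receives $\log_2(1/\delta)+O(1)$ bits, and we let $\delta\to0$.

Let $S$ be the set of interior points at which $F=0$, $F$ is $C^1$ nearby, and $\nabla_kF\neq0$ for every $k$. Let $S_k$ be its projection to $I_k$. With $\sigma$ denoting surface measure on $S$, put
$$d\tau=p\,d\sigma/|\nabla F|.$$
We use two nondegeneracy conditions.

**(A1)** As $t\downarrow0$, $\operatorname{vol}\{|F|\le t\}/(2t)\to\int_Sd\sigma/|\nabla F|$, and this integral is positive and finite.

**(A2)** For every $k$ and almost every $a\in S_k$:

1. the vectors $\nabla_kF(a,v)$ with $(a,v)\in S$ span $\mathbb R^{d_k}$;
2. for every $b\in I_k\setminus\{a\}$ there is a $v$ with $F(a,v)F(b,v)<0$.

**Definition 1.** $S$ is *separable near* $y\in S$ if, near $y$, it equals $\{\sum_k\phi_k(x_k)=0\}$ for $C^1$ functions $\phi_k$ with nonvanishing gradients. It is *nowhere separable* if there is no such $y$.

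**Remark 1.** Condition (A1) holds for smooth $F$ with nonvanishing gradient, and for piecewise affine $F$ such as ReLU networks, provided $S$ is nonempty and contains the zero set up to a set of surface measure zero. Condition (A2) says that no node holds redundant information. It holds at a scalar node in which $F$ is strictly monotone. It fails at a node that enters $F$ only through a lower-dimensional smooth statistic.

For $d_1=d_2=d\ge2$ and $0<c<d$, the classifier $F=\langle x_1,x_2\rangle-c$ satisfies both conditions. It is nowhere separable, because on a separable piece the direction of $\nabla_1F$ would depend on $x_1$ alone. Linear boundaries, and all boundaries for two scalar nodes, are separable.

We use two geometric facts throughout.

**(F1)** Deleting any one block $x_j$ is a submersion on $S$. Hence $S_k$ is open, and the marginal of $\tau$ on any $K-1$ blocks is absolutely continuous.

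**(F2)** Near a point of $S$, choose a coordinate direction $e$ with $\partial_eF\ne0$, and write $x=y+\delta ue$ with $y\in S$. We call such a neighborhood a *chart*. With $t=u\,\partial_eF(y)$,
$$dx=\delta\,dt\,d\sigma(y)/|\nabla F(y)|,\qquad F(x+\delta w)=\delta\big(t+\langle\nabla F(y),w\rangle+o(1)\big),$$
uniformly for bounded $u$ and $w$. Together with (A1), this shows that $(2t)^{-1}\mathbb I(|F|\le t)\,dx$ converges weakly to $d\sigma/|\nabla F|$ as $t\downarrow0$.

We set $z_+^0=\mathbb I(z>0)$. The letter $\kappa$ denotes constants independent of $\delta$. For uniformly bounded functions, $f^i\rightharpoonup f$ means weak-$*$ convergence in $L^\infty$.

## IV. On the Optimal Trade-off Between Rate and Classification Error

### A. The boundary integral

For a random variable $V$ with finite $s$-th moment, let $m_s(V)=\frac1s\min_c\mathbb E|V-c|^s$. Then
$$\int_{\mathbb R}\min_\pm\mathbb E\big(\pm(t+V)\big)_+^{s-1}\,dt=m_s(V).\tag{1}$$
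Indeed, one term increases in $t$ and the other decreases, so the minimum switches from one to the other once. Switching at $t=-c$ gives $\frac1s\mathbb E|V-c|^s$.

For a sum $V=\sum_kV_k$ of independent variables,
$$m_s(V_j)\le m_s(V)\le\sum_km_s(V_k),\qquad\sum_jm_s(V-V_j)\ge(K-1)\,m_s(V).\tag{2}$$
The first inequality follows by conditioning. The others hold because $m_1$ is a seminorm and $m_2$ is half the variance.

Let $\mathcal P_k$ be the compact metrizable space of probability measures on the one-point compactification $\mathbb R^{d_k}\cup\{\infty\}$. We describe a bin by the uniform measure on it, viewed as an element of $\mathcal P_k$. A *field* $\nu$ assigns measurably to each $k$ and $a\in I_k$ a law $\nu_{k,a}$ on $\mathcal P_k$.

Given $x\in S$, draw $\mu_k\sim\nu_{k,x_k}$ independently, and then draw $W_k\sim\mu_k$ independently. Put $V_k=\langle\nabla_kF(x),W_k\rangle$ and $V=\sum_kV_k$, and define
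$$J(\nu)=\int_S\mathbb E\,m_s(V)\,d\tau.$$
Here $m_s$ is computed for fixed $\mu_1,\dots,\mu_K$, and $\mathbb E$ averages over them.

**Definition 2.** A *pattern* is a partition of $\mathbb R^d$ into bounded measurable bins that is periodic under a lattice and has finitely many bins per period. Its *density* is the number of bins per unit volume. Its *law* is that of the uniform measure on $A-z$, where $z$ is uniform in a period and $A$ is the bin containing $z$.

A *design* assigns measurably to each $a\in I_k$ one of finitely many patterns, with densities satisfying $\int\lambda_k(a)\,da\le\alpha_k$. The laws of these patterns form a field. Let $C_s$ be the infimum of $J$ over designs.

The definition of $C_s$ makes no reference to offsets between the nodes. Dilating all patterns by $t$ multiplies $J$ by $t^s$ and $\lambda_k$ by $t^{-d_k}$. Hence exceeding the budgets $\alpha_k$ by $o(1)$ is harmless below.

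**Theorem 1.** *Assume (A1) and (A2), and let $s\in\{1,2\}$. Then*
$$\Big(1-\frac1K\Big)C_s\le\liminf_{\delta\to0}\frac{\mathcal L_s^\star(\delta)}{\delta^s}\le\limsup_{\delta\to0}\frac{\mathcal L_s^\star(\delta)}{\delta^s}\le C_s.$$
*If $S$ is real analytic and nowhere separable, then $\delta^{-s}\mathcal L_s^\star(\delta)\to C_s$.*

Let $U_1,U_2,\dots$ be independent and uniform on $[-\frac12,\frac12]$. Zador's theorem [6], [7] states that the least mean squared error of an $m$-point quantizer for the uniform law on $[0,1]^d$ is $(Q_d+o(1))m^{-2/d}$, for a constant $Q_d>0$. For example, $Q_1=1/12$. Let $G_k(a)$ be the matrix-valued density of the projection of $\nabla_kF\,\nabla_kF^{\top}d\tau$ to $I_k$.

**Theorem 2.** *Assume (A1).*

*(a) If every $d_k=1$, then $C_s$ is the value of the convex program*
$$C_s=\min_{\lambda_k\ge0,\ \int\lambda_k\le\alpha_k}\ \frac1s\int_S\mathbb E\Big|\sum_k\frac{\partial_kF(x)}{\lambda_k(x_k)}\,U_k\Big|^s\,d\tau(x).\tag{3}$$

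*(b) For arbitrary $d_k$, $C_2=\sum_kc_k\,\alpha_k^{-2/d_k}$, where*
$$c_k=\frac{Q_{d_k}}2\Big(\int_{I_k}\det G_k(a)^{\frac1{d_k+2}}\,da\Big)^{\frac{d_k+2}{d_k}}.$$

*In both cases patterns with convex bins suffice.*

Under all the hypotheses of Theorem 1, the optimal excess Bayes risk is therefore
$$(1+o(1))\sum_kc_k\,2^{-2R_k/d_k}.$$
Under those hypotheses, in both cases of Theorem 2, the connected bins of [1] are asymptotically as good as arbitrary bins. For scalar nodes, the factor $1-1/K$ corresponds to at most two bits in total over all nodes.

### B. Achievability

Given encoders, let $\mu_k(a)\in\mathcal P_k$ be the law of $(a'-a)/\delta$, where $a'$ is uniform on the bin containing $a$. Bins of measure zero are ignored. Put $\mu(x)=\bigotimes_k\mu_k(x_k)$.

For a weight $\rho\ge0$ in place of $p$, the best decoder picks the cheaper label in each cell. Its loss is $\int\ell_\rho(x)\,dx$, where
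$$\ell_\rho(x)=\min_\pm\int\rho(x+\delta w)\big(\pm F(x+\delta w)\big)_+^{s-1}\,\mu(x)(dw).\tag{4}$$
If the decoder is also given $x_j$, the same formula holds with $\mu_j$ replaced by the point mass at $0$.

**Lemma 1.** *Under (A1), $\limsup\delta^{-s}\mathcal L_s^\star(\delta)\le C_s$.*

*Proof.* Fix a design. By (F1) and bounded convergence, we may assume that it is constant on the cubes $P$ of a grid in each $I_k$. Shift the pattern of each $P$ by an independent vector that is uniform in a period. Scale it by $\delta$ and restrict it to $P$. Node $k$ then uses at most $(\alpha_k+o(1))\delta^{-d_k}$ bins, each of diameter at most $\kappa\delta$.

If each $x_k$ is farther than $\kappa\delta$ from the grid faces, the measures $\mu_k(x_k)$ are independent and have the laws prescribed by the design. The grid faces are $\tau$-null. Moreover,
$$\ell_p(x)\le\kappa\delta^{s-1}\,\mathbb I(|F(x)|\le\kappa\delta).$$

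Let $0\le\theta\le1$ be a finite sum of continuous functions supported in charts. By (F2), (1) and dominated convergence,
$$\delta^{-s}\,\mathbb E\int\theta\,\ell_p\,dx\to\int_S\theta\,\mathbb E\,m_s(V)\,d\tau\le J.$$
By (A1), the part weighted by $1-\theta$ contributes at most $\kappa\int_S(1-\theta)\,d\sigma/|\nabla F|+o(1)$. This can be made arbitrarily small by the choice of $\theta$. For each $\delta$, some choice of shifts does at least as well as the average. ∎

### C. Converse

We use the basic theorem on Young measures (see, e.g., [17]). A sequence of measurable maps $z^i$ from $I_k$ to a compact metric space has a subsequence and a measurable family of laws $\nu_a$ such that
$$\psi(z^i(a))\rightharpoonup\int\psi\,d\nu_a\quad\text{for every continuous }\psi.$$
By monotone approximation, for lower semicontinuous $\psi\ge0$ and measurable $c\ge0$,
$$\int c(a)\int\psi\,d\nu_a\,da\le\liminf_i\int c(a)\,\psi(z^i(a))\,da.\tag{5}$$

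Assume (A1) and (A2). Let $\Lambda=\liminf\delta^{-s}\mathcal L_s^\star(\delta)$, which is finite by Lemma 1. Choose a sequence $\delta\to0$ and systems with $\delta^{-s}\mathcal L_s\to\Lambda$. Pass to a subsequence along which the maps $\mu_k(\cdot)$ generate Young measures, and let $\nu$ be the resulting field.

The first step shows that the rescaled bins lose no mass to infinity. We set $|\infty|=\infty$.

**Lemma 2.** *For almost every $a\in S_k$, the moment $\beta_k(a)=\mathbb E_{\mu\sim\nu_{k,a}}\int|w|^s\mu(dw)$ is finite.*

The proof is in Appendix A. The next lemma is the only place where analyticity and nonseparability enter.

**Lemma 3.** *Let $f_k^i\rightharpoonup f_k$ on $I_k$ for each $k$. Then $\prod_kf_k^i(x_k)\rightharpoonup\prod_kf_k(x_k)$ on $S$ in each of the following cases:*

*(a) for some $j$, the function $f_j^i$ does not depend on $i$;*

*(b) $S$ is real analytic and nowhere separable.*

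The proof is in Appendix B.

**Lemma 4.** *We have*
$$\Lambda\ge\int_S\max_j\mathbb E\,m_s(V-V_j)\,d\tau.\tag{6}$$
*If $S$ is real analytic and nowhere separable, then $\Lambda\ge J(\nu)$.*

*Proof.* Let $\theta\ge0$ be continuous and compactly supported in a chart. As $T\to\infty$, choose continuous functions $0\le\varphi_T(z)\uparrow z_+^{s-1}$ and continuous compactly supported functions $0\le\chi_T(w)\uparrow1$. Define
$$\Psi_T(y,u,\mu)=\min_\pm\int\varphi_T\big(\pm(u\,\partial_eF(y)+\langle\nabla F(y),w\rangle)\big)\,\chi_T(w)\,\mu(dw),$$
where $\mu=\bigotimes_k\mu_k$. Restrict (4) to the points $x=y+\delta ue$ with $|u|\le T$. By (F2),
$$\delta^{-s}\int\ell_{\theta p}\,dx\ge\int_{-T}^T\!\int_S\theta\,|\partial_eF|\,\Psi_T\big(y,u,\mu(y+\delta ue)\big)\,d\tau(y)\,du-o(1).$$

Suppose first that $S$ is analytic and nowhere separable. For fixed $u$, the function $\Psi_T$ is continuous in $(y,\mu_1,\dots,\mu_K)$ on a compact set. By the Stone–Weierstrass theorem, it is a uniform limit of finite sums of products $h(y)\prod_k\psi_k(\mu_k)$ of continuous functions.

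Translating the argument by $\delta ue\to0$ does not change the weak limit of $\psi_k(\mu_k(\cdot))$. Lemma 3(b) therefore shows that the inner integral converges to the same integral with independent $\mu_k\sim\nu_{k,y_k}$. Integrate in $u$ and let $T\to\infty$. Monotone convergence, Lemma 2 and (1) give
$$\liminf\delta^{-s}\int\ell_{\theta p}\,dx\ge\int_S\theta\,\mathbb E\,m_s(V)\,d\tau.$$

For general $S$, give $x_j$ to the decoder, which can only lower the optimal loss. Now $\mu_j$ is constant. The same argument with Lemma 3(a) gives the last display with $V-V_j$ in place of $V$.

Finally, for finitely many such functions $\theta$ with sum at most one, we have $\mathcal L_s\ge\sum_\theta\int\ell_{\theta p}\,dx$. The index $j$ may be chosen separately for each $\theta$. Both claims follow by inner regularity of $\tau$. ∎

It remains to show that the limit of arbitrary encoders is no better than a design.

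**Lemma 5.** $J(\nu)\ge C_s$.

The proof is in Appendix C.

*Proof of Theorem 1.* The upper bound is Lemma 1. By (6) and (2), $\Lambda\ge(1-1/K)J(\nu)$. In the analytic, nowhere separable case, $\Lambda\ge J(\nu)$. Lemma 5 completes both lower bounds. ∎

### D. Evaluating the constant

For $d=1$, let $\|\mu\|_\infty$ be the supremum of $\mu(I)/|I|$ over bounded open intervals $I$.

**Lemma 6.** *Let $\mu_k$ be random probability measures on $\mathbb R$ with finite $s$-th moments, and let $\lambda_k=\mathbb E\|\mu_k\|_\infty$. Given these measures, let $W_k\sim\mu_k$ be independent. Then, for real $a_k$,*
$$\mathbb E\,m_s\Big(\sum_ka_kW_k\Big)\ge\frac1s\,\mathbb E\Big|\sum_ka_kU_k/\lambda_k\Big|^s.$$

*Proof.* Fix the $\mu_k$ and put $h_k=1/\|\mu_k\|_\infty$. The quantile function of $W_k$ has slope at least $h_k$. So $W_k$ has the law of $h_kU_k+Z_k(U_k)$ with $Z_k$ nondecreasing. For convex $\varphi$,
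$$\mathbb E\varphi(W_k-\mathbb EW_k)\ge\mathbb E\varphi(h_kU_k)+\operatorname{Cov}\big(\varphi'(h_kU_k),Z_k(U_k)\big)\ge\mathbb E\varphi(h_kU_k),$$
because two nondecreasing functions of $U_k$ are nonnegatively correlated.

Apply this to each $k$ in turn and use the symmetry of the $U_k$. This gives $m_s(\sum_ka_kW_k)\ge\frac1s\mathbb E|\sum_ka_kh_kU_k|^s$. The right side is jointly convex in the $h_k$ and nondecreasing in each. The claim follows from Jensen's inequality and $\mathbb Eh_k\ge1/\lambda_k$. ∎

*Proof of Theorem 2.* (a) For a pattern, $\mathbb E\|\mu\|_\infty$ is at most its density. Lemma 6 thus bounds $C_s$ below by the infimum in (3). Patterns of equal intervals give equality when the $\lambda_k$ are positive simple functions. General $\lambda_k$ are reached by approximating $\min(\lambda_k,1/\varepsilon)+\varepsilon$ uniformly by simple functions and using dominated convergence.

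The objective is convex in $\lambda$, since it is convex and nondecreasing in the functions $1/\lambda_k$. By Komlós's theorem [19], an $L^1$-bounded sequence has a subsequence whose Cesàro means converge almost everywhere. Applying this to a minimizing sequence, convexity and Fatou's lemma show that the minimum is attained.

(b) Variances add, so
$$J=\frac12\sum_k\int\mathbb E\operatorname{tr}\big(G_k(a)\operatorname{Cov}W_k\big)\,da,$$
where the covariance is taken within the bin. For positive definite $G$, the infimum of $\mathbb E\operatorname{tr}(G\operatorname{Cov}W)$ over patterns of density $\lambda$ is
$$Q_d(\det G)^{1/d}\lambda^{-2/d}.$$
To see this, change coordinates so that $G$ is the identity. A pattern restricted to a large cube gives a quantizer of that cube. Conversely, the Voronoi partition of an optimal quantizer of a cube, repeated periodically, is a pattern with convex bins. Zador's theorem gives the value. As a lower bound it holds trivially for singular $G$.

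By Hölder's inequality, the best density is proportional to $(\det G_k)^{1/(d_k+2)}$. This proves $C_2\ge\sum_kc_k\alpha_k^{-2/d_k}$.

For the reverse inequality, let $\bar G_k$ be $\varepsilon I$ plus the average of $G_k$ over the cubes of a dyadic grid. Use the piecewise constant design that is nearly optimal for $\bar G_k$. Its cost under $G_k$ is no larger than under $\bar G_k$. As $\varepsilon$ and the mesh tend to zero, $\bar G_k\to G_k$ in $L^1$. The determinant integrals then converge, because the integrand is continuous and grows sublinearly in the matrix. ∎

## V. Optimal Quantizers for Linear Classifiers

Inequality (6) says that coordination can remove at most the quantization noise of one node at each boundary point. On separable boundaries this can actually happen. In this section all nodes are scalar and have $M$ levels, so $\alpha_k=1$ and $\delta=1/M$. Let $f_K$ denote the density of $U_1+\dots+U_K$.

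**Theorem 3.** *Let $s\in\{1,2\}$.*

*(a) For $K=2$, $F=x_1-x_2$ and any continuous positive density $p$,*
$$\lim_{M\to\infty}M^s\mathcal L_s^\star=\frac1{2^s\,s(s+1)}\Big(\int_0^1p(t,t)^{\frac1{s+1}}\,dt\Big)^{s+1}.$$
*For the best on-the-line quantizer, the limit is exactly $2^s$ times larger. This is a loss of one bit per node.*

*(b) For $K\ge3$, $F=\sum_k(x_k-\frac12)$ and $p\equiv1$,*
$$\lim_{M\to\infty}M^s\mathcal L_s^\star=\frac{f_K(0)}s\,\mathbb E|U_1+\dots+U_{K-1}|^s<C_s.$$

*(c) If $F$ satisfies (A1) and $S$ is separable near some point, then $\limsup M^s\mathcal L_s^\star<C_s$ for some continuous positive density $p$.*

*Proof.* Conditions (A1) and (A2) hold in (a) and (b). The function $\|\cdot\|_\infty$ is lower semicontinuous on $\mathcal P_k$, and $\int\|\mu_k(a)\|_\infty\,da\le\delta M=1$. By (5), the functions $\lambda_k(a)=\mathbb E_{\nu_{k,a}}\|\mu\|_\infty$ satisfy $\int\lambda_k\le1$. Put $h_k=1/\lambda_k$. In both cases, (6) and Lemma 6 give
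$$\Lambda\ge\Phi(h_1,\dots,h_K):=\frac1s\int_S\max_j\mathbb E\Big|\sum_{k\ne j}h_k(x_k)U_k\Big|^s\,d\tau.\tag{7}$$

(a) Here $d\tau=p(t,t)\,dt$ and $\mathbb E|U_1|^s=2^{-s}/(s+1)$. Taking $j=2$ in (7) and applying Hölder's inequality gives the lower bound.

For the upper bound, node 1 uses $M-1$ intervals with point density proportional to $p(t,t)^{1/(s+1)}$. Node 2 places its thresholds at their midpoints. An interval of length $h$ near $t$ produces two misclassified triangles with legs $h/2$. Their total cost is
$$(1+o(1))\,\frac{p(t,t)\,h^{s+1}}{2^s\,s(s+1)},$$
and summing over the intervals gives the claim.

In an on-the-line quantizer, the interval instead costs one triangle with legs $h$, which is $2^s+o(1)$ times as much. Vanishing loss forces all interval lengths to tend to zero. Hölder's inequality and the same point density then give the second limit.

(b) *Upper bound.* Nodes $k<K$ use $M-1$ equal intervals, with midpoints $\hat x_k$. The number $K/2-\sum_{k<K}\hat x_k$ always lies in one fixed coset of $\mathbb Z/(M-1)$. Node $K$ places its thresholds on this coset, which needs at most $M$ bins. The decoder can then output $\operatorname{sign}F(\hat x_1,\dots,\hat x_{K-1},x_K)$.

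Consider a cell of the first $K-1$ nodes. If $K/2-\sum_{k<K}x_k$ stays in $[0,1]$ on it, integrating over $x_K$ gives the loss $|\sum_{k<K}(x_k-\hat x_k)|^s/s$. These cells have total volume $f_K(0)+o(1)$. If that quantity stays outside $[0,1]$, the loss is zero. The remaining cells contribute $O(M^{-s-1})$.

*Lower bound.* The functional $\Phi$ is convex and symmetric in its arguments. We may therefore replace each $h_k$ by the average $h$ of all of them, and $\int h\ge1$ by Cauchy–Schwarz. Convexity and symmetry also give
$$\mathbb E\Big|\sum_{k\ne j}h(x_k)U_k\Big|^s\ge\Big(\frac1{K-1}\sum_{k\ne j}h(x_k)\Big)^s\,\mathbb E|U_1+\dots+U_{K-1}|^s.$$
Let $\pi=\tau/f_K(0)$, which is a probability measure. By Jensen's inequality, it suffices to prove
$$\mathbb E_\pi\Big[\max_j\sum_{k\ne j}h(x_k)\Big]\ge(K-1)\int h.$$
Writing $h$ as an integral of the indicators of its upper level sets reduces this to
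$$K\,\pi(x_1\in B)-(K-1)|B|\ge\pi(B^K)\quad\text{for measurable }B\subseteq[0,1].\tag{8}$$

Center the coordinates at $\frac12$. The left side of (8) is $\int_Bg$, where
$$g(u)=Kf_{K-1}(u)/f_K(0)-(K-1),\qquad|u|\le\tfrac12.$$
The function $g$ is even and has integral one. It vanishes at $\pm\frac12$, by the B-spline recurrence $(K-1)f_K(0)=Kf_{K-1}(\frac12)$ [21]. It is concave, because $f_{K-1}'(u)=f_{K-2}(u+\frac12)-f_{K-2}(u-\frac12)$ is nonincreasing on this interval.

Among sets of a given measure, $\int_Bg$ is therefore smallest for two equal intervals at the ends. For those sets, $\int_Bg/|B|^2$ is nonincreasing in $|B|$, since $g(\frac12-t)/t$ is nonincreasing. It equals one at $|B|=1$. Hence $\int_Bg\ge|B|^2$.

The Brascamp–Lieb–Luttinger inequality [20] states that the integral of a product of nonnegative functions of linear forms does not decrease when each function is replaced by its symmetric decreasing rearrangement. It gives $\pi(B^K)\le|B|^{K-1}\le|B|^2$, which proves (8).

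*Strictness.* At a minimizer of (3), the integrand strictly exceeds that of (7) almost everywhere. The bound on $\Phi$ just proved holds for all feasible $\lambda_k$. Hence $C_s$ strictly exceeds the limit.

(c) Near the given point, $F=b(x)\sum_k\phi_k(x_k)$ with $b$ continuous and nonzero. Normalize the $\phi_k$ to vanish at that point. Multiply them by a common constant so that the box $D=\{|\phi_k(x_k)|\le\frac12\ \forall k\}$ lies in this neighborhood. Put
$$p_0=\mathbb I_D\,|b|^{1-s}\prod_k|\phi_k'|.$$
In the coordinates $\phi_k(x_k)$, both the loss and the program (3) for the weight $p_0$ become those of part (b). Write $A<A'$ for the limit and the value of (3) in that part. Every continuous weight $p\ge p_0$ has $C_s\ge A'$.

Use the system of (b) inside $D$ with about $(1-\varepsilon)M$ levels. Spread the remaining levels uniformly outside the sides of $D$, and label each new cell by the sign of $F$ at one of its points. Errors occur only where $|F|\le\kappa_\varepsilon/M$. Since $\sigma(S\cap\partial D)=0$, (F2) gives
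$$\limsup M^s\mathcal L_s\le(1-\varepsilon)^{-s}A+2\kappa_\varepsilon^s\int_S(p-p_0)\frac{d\sigma}{|\nabla F|}.$$
The function $p_0$ is a decreasing limit of continuous positive functions. Choosing first $\varepsilon$ and then $p$ makes the right side less than $A'$. Normalizing $p$ scales the loss and $C_s$ equally. ∎

**Remark 2.** The optimal constant is discontinuous in the classifier. Take $K=3$, $s=1$, $p\equiv1$ and
$$F=x_1+x_2+x_3-\tfrac32+\varepsilon x_1^2x_2.$$
For $\varepsilon=0$, Theorem 3(b) gives $M\mathcal L_1^\star\to1/4$.

For small $\varepsilon\ne0$, the ratio $\partial_1F/\partial_2F=(1+2\varepsilon x_1x_2)/(1+\varepsilon x_1^2)$ is not of the form $\phi_1'(x_1)/\phi_2'(x_2)$ on any open set. So $S$ is nowhere separable and the limit is (3). Jensen's inequality over $\tau$, followed by Cauchy–Schwarz in each $\lambda_k$, bounds (3) below by
$$f_3(0)\,\mathbb E|U_1+U_2+U_3|\,\Big(\int_{-1/2}^{1/2}\sqrt{f_2(u)/f_3(0)}\,du\Big)^2-o(1)\qquad(\varepsilon\to0).$$
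With $f_3(0)=3/4$ and $\mathbb E|U_1+U_2+U_3|=13/32$, the main term is $0.3018\ldots$ An arbitrarily small bend thus raises the constant from $0.25$ to more than $0.30$.

## VI. Conclusions

For continuous positive densities and nondegenerate, analytic, nowhere separable boundaries, we determined the leading term of the trade-off between rate and classification error. Independently dithered quantizers approach it, and no coordination of offsets or use of disconnected bins improves on it. For scalar nodes, asymptotically optimal design reduces to a convex program.

The results are asymptotic and concern the population loss. We have not proved finite-rate or finite-sample bounds. For separable boundaries outside Theorem 3(a) and (b), the constant is determined only within the factor $1-1/K$.

## Appendix A: Proof of Lemma 2

For $a,b\in I_k$ define
$$\Delta(a,b)=\int\min\big(|F(a,v)|,|F(b,v)|\big)^{s-1}\,\mathbb I\big(F(a,v)F(b,v)<0\big)\,dv,$$
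and let $c(a)=\inf_{b\ne a}\Delta(a,b)/|a-b|^s$. By Fatou's lemma $\Delta$ is lower semicontinuous, so $c$ is Borel.

We claim that $c(a)>0$ wherever (A2) holds. Otherwise there are $b_i\to b$ with $\Delta(a,b_i)/r_i^s\to0$, where $r_i=|b_i-a|$.

If $b\ne a$, then $\Delta(a,b)>0$ by the second part of (A2) and continuity of $F$. This contradicts lower semicontinuity.

If $b=a$, we may assume that $(b_i-a)/r_i$ converges to a unit vector $\xi$. The first part of (A2) gives $(a,v_0)\in S$ with $\eta=\langle\nabla_kF(a,v_0),\xi\rangle\ne0$, say $\eta>0$. For $v$ near $v_0$ and large $i$,
$$F(b_i,v)-F(a,v)\ge\eta r_i/2.$$
Since $\nabla_vF(a,v_0)\ne0$, the set of such $v$ with $-F(a,v)\in[\eta r_i/8,\eta r_i/4]$ has measure at least a constant times $r_i$. So $\Delta(a,b_i)$ is at least a constant times $r_i^s$, again a contradiction.

Now let $X$ be uniform on the cube, and obtain $X'$ by resampling $X_k$ uniformly within its bin. Both points are uniform and receive the same decision. If $F(X)F(X')<0$, one of them is misclassified. Hence
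$$\delta^s\int c(a)\int|w|^s\,\mu_k(a)(dw)\,da\le\mathbb E\,\Delta(X_k,X_k')\le\frac{2\mathcal L_s}{\min p}=O(\delta^s).$$
By (5), $\int c\,\beta_k<\infty$. So $\beta_k$ is finite almost everywhere on $S_k$. ∎

## Appendix B: Proof of Lemma 3

We use two elementary facts.

- Tensor products of weakly convergent bounded sequences converge weakly. If one factor tends weakly to zero, the others need only be bounded. Both statements follow by testing against product functions.
- Weak convergence is preserved by composition with a $C^1$ map that is a submersion almost everywhere. Such a map sends absolutely continuous measures to absolutely continuous measures.

Part (a) follows from these facts and (F1). Part (b) rests on the following alternative.

**Claim.** *Let $\Sigma=\{H(u,v)=0\}$ with $H$ analytic, and suppose $\nabla_uH\neq0$ at $z\in\Sigma$. On a neighborhood of $z$ in $\Sigma$, one of the following holds:*

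*(i) the vectors $\nabla_vH$ at any two points with the same $v$ are parallel;*

*(ii) $f^i(u)g^i(v)\rightharpoonup0$ whenever $f^i\rightharpoonup0$ and the $g^i$ are uniformly bounded.*

*Proof.* Solve for one coordinate of $u$. This gives $u=u(\omega,v)=(\gamma(\omega,v),\omega)$ for $(\omega,v)$ in a box, and $\nabla_vH$ is a nonzero multiple of $\nabla_v\gamma$.

If (i) fails, analyticity implies that $\nabla_v\gamma(\omega,v)$ and $\nabla_v\gamma(\omega',v)$ are linearly independent for almost every $(\omega,\omega',v)$. The map $(\omega,\omega',v)\mapsto(u(\omega,v),u(\omega',v))$ is then a submersion almost everywhere. For a bounded test function $\rho$, Cauchy–Schwarz in $v$ gives
$$\Big|\int f^ig^i\rho\,d\omega\,dv\Big|^2\le\kappa\int f^i(u(\omega,v))\,f^i(u(\omega',v))\,\rho(\omega,v)\rho(\omega',v)\,d\omega\,d\omega'\,dv.$$
The right side tends to zero because $f^i\otimes f^i\rightharpoonup0$. ∎

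Part (b) is local, so fix $z\in S$ and shrink neighborhoods as needed. Call node $j$ *mixing* if $\prod_kf_k^i\rightharpoonup0$ near $z$ whenever $f_j^i\rightharpoonup0$ and the other factors are uniformly bounded.

One mixing node suffices: write $f_j^i=(f_j^i-f_j)+f_j$ and apply part (a) to the second term. We assume that no node is mixing and show that $S$ is separable near $z$.

*Step 1: separating node 1.* Apply the Claim to $S$ with $u=x_1$ and $v=(x_2,\dots,x_K)$. Since node 1 is not mixing, (i) holds. Let $\omega_0$ correspond to $z$, and put $g(v)=\gamma(\omega_0,v)$. Then $\nabla_kg\ne0$ for all $k\ge2$.

By (i), $\gamma(\omega,\cdot)$ is locally constant on the level sets of $g$. So $\gamma(\omega,v)=\Gamma(\omega,g(v))$ with $\Gamma$ analytic and $\Gamma(\omega_0,t)=t$. Inverting $\Gamma$ in $t$ gives
$$S=\{\phi(x_1)=g(v)\}$$
near $z$, with $\nabla\phi\ne0$. If $K=2$, we are done.

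*Step 2: doubling.* Let $K\ge3$ and $\Sigma=\{(v,v'):g(v)=g(v')\}$. Fix $k\ge2$. Apply the Claim to $\Sigma$ at the point where $v$ and $v'$ both come from $z$. Take $(x_k,x_k')$ as the second group of variables and all the other blocks as the first.

Suppose that (ii) holds. Take $j\notin\{1,k\}$, let $f_j^i\rightharpoonup0$, and put $\Pi^i(v)=\prod_{l\ge2}f_l^i(x_l)$. By (ii), $\Pi^i(v)\Pi^i(v')\rightharpoonup0$ on $\Sigma$.

Use coordinates $(t,\zeta)$ for $v$ with $t=g(v)$. Then $(t,\zeta,\zeta')$ are coordinates on $\Sigma$, and $(\omega,t,\zeta)$ are coordinates on $S$ in which $x_1$ depends only on $(\omega,t)$. For a test function $\rho_1(\omega)\rho_2(t,\zeta)$, Cauchy–Schwarz in $t$ gives
$$\Big|\int f_1^i\,\Pi^i\rho_1\rho_2\,d\omega\,dt\,d\zeta\Big|^2\le\kappa\int(\Pi^i\rho_2)(t,\zeta)\,(\Pi^i\rho_2)(t,\zeta')\,dt\,d\zeta\,d\zeta'\to0.$$
So node $j$ is mixing, a contradiction. Hence (i) holds for every $k\ge2$. That is, on $\Sigma$ the line spanned by $(\nabla_kg(v),-\nabla_kg(v'))$ is determined by $(x_k,x_k')$.

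*Step 3: integration.* Since $v$ has a block other than $x_k$, the implicit function theorem gives an analytic map $v_k(a,t)$ whose $k$-th block is $a$ and on which $g=t$. Let $t_0$ be the value of $g$ at $z$. Let $b_k(t)$ be a fixed nonvanishing component of $\nabla_kg(v_k(z_k,t))$.

The two points
$$\big(v,\ v_k(z_k,g(v))\big)\quad\text{and}\quad\big(v_k(x_k,t_0),\ v_k(z_k,t_0)\big)$$
lie on $\Sigma$, and both have $k$-th blocks $(x_k,z_k)$. By Step 2,
$$\nabla_kg(v)=a_k(x_k)\,b_k(g(v)),\qquad\text{where }a_k(x_k)=\nabla_kg(v_k(x_k,t_0))/b_k(t_0)\ne0.$$

Equality of the mixed derivatives in $x_j$ and $x_k$ gives $b_k'b_j=b_j'b_k$. So the $b_k$ are constant multiples of one nonvanishing function $b$. Choose $B$ with $B'=1/b$. Each $\nabla_k(B\circ g)$ is nonzero and depends only on $x_k$, so $B\circ g=\sum_{k\ge2}\phi_k(x_k)$. Near $z$ we obtain
$$S=\Big\{B(\phi(x_1))=\sum_{k\ge2}\phi_k(x_k)\Big\},$$
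which is separable. ∎

## Appendix C: Proof of Lemma 5

We may assume $J(\nu)<\infty$. We first trim the bins to bounded size and then make them periodic. Fix $\varepsilon\in(0,\frac12)$ and $T,N\ge1$. The constants $\kappa$ below do not depend on these parameters.

*Step 1: trimming.* Consider an encoder of node $k$ in our sequence. Call a point $a$ *central* if $\mu_k(a)\{|w|\ge T\}<\varepsilon$. In each bin $A$ that has a central point, choose one and keep the part $A'$ of $A$ within distance $2T\delta$ of it. Regroup all other points of $I_k$ by the cubes of a fine grid of diameter $T\delta$. The new partition has at most $(\alpha_k+\kappa T^{-d_k})\delta^{-d_k}$ bins, each of diameter at most $4T\delta$. Let $\mu_k'(a)$ denote its rescaled bin measures.

We have $|A'|\ge(1-\varepsilon)|A|$. Every central point of $A$ lies in $A'$, because the balls of radius $T\delta$ around two central points each contain more than half of $A$. Hence at every point
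$$\mu_k\{|w|\ge T\}\ge\varepsilon\quad\text{or}\quad(1-\varepsilon)\mu_k'\le\mu_k.\tag{9}$$
This is a closed condition on the pair $(\mu_k,\mu_k')$. Pass to a subsequence along which the pairs generate a Young measure. Its first marginal is $\nu_{k,a}$, and we call its second marginal $\nu'_{k,a}$. By (5), condition (9) holds almost surely under it.

*Step 2: the cost of trimming.* Let $B_k=\{a\in S_k:\beta_k(a)\le N\}$. Define a field $\tilde\nu$ that equals the law of the unit cube pattern on $S_k\setminus B_k$, and equals $\nu'$ elsewhere. Let $\tilde V_k$ and $\tilde V$ be the corresponding variables. We couple the two fields through the Young measures of Step 1.

Let $\mathcal G$ be the event that $x_k\in B_k$ and $\mu_k\{|w|\ge T\}<\varepsilon$ for all $k$. On $\mathcal G$, (9) gives
$$m_s(\tilde V)\le(1-\varepsilon)^{-K}m_s(V).$$
In all cases, (2) and (9) give
$$m_s(\tilde V)\le\sum_km_s(\tilde V_k)\le2K\,m_s(V)+\kappa+\kappa\sum_kT^s\,\mathbb I\big(x_k\in B_k,\ \mu_k\{|w|\ge T\}\ge\varepsilon\big).$$

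The $k$-th term of the last sum is at most $\varepsilon^{-1}\mathbb I(x_k\in B_k)\int_{|w|\ge T}|w|^s\,d\mu_k$. Since $\beta_k\le N$ on $B_k$, its expectation integrated against $\tau$ tends to zero as $T\to\infty$. The function $2Km_s(V)+\kappa$ is integrable. By Lemma 2 and (F1), the measure of the complement of $\mathcal G$ tends to zero when $T\to\infty$ and then $N\to\infty$.

Choosing $N$ large and then $T$ large, we therefore obtain
$$J(\tilde\nu)\le(1-\varepsilon)^{-K}J(\nu)+\varepsilon,\qquad\kappa T^{-d_k}+|S_k\setminus B_k|\le\varepsilon.$$

*Step 3: making the bins periodic.* Fix a dyadic grid on each $I_k$, independent of $\delta$. Restrict the trimmed partition to a cube $P$ of this grid. Regroup the pieces of those bins that leave $P$ by the fine grid of Step 1. These pieces lie within $4T\delta$ of $\partial P$, so this creates only $o(\delta^{-d_k})$ bins. Scale by $1/\delta$ and repeat periodically.

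The result is a pattern with bins of diameter at most $4T$. The densities $\lambda_P$ of these patterns satisfy
$$\sum_P|P|\,\lambda_P\le\alpha_k+\kappa T^{-d_k}+o(1).$$
As $\delta\to0$, the law of the pattern of $P$ converges weakly to the average of $\nu'_{k,a}$ over $a\in P$. As the dyadic grid is refined, these averages converge weakly to $\nu'_{k,a}$ for almost every $a$. This is Lebesgue's differentiation theorem applied to a countable dense set of test functions.

Assign the unit cube pattern to $S_k\setminus B_k$, and the pattern of $P$ to the remaining points of $P$. This is a design with budgets $\alpha_k+\varepsilon+o(1)$. On measures supported in a fixed ball, $m_s$ is bounded and continuous. By (F1) and bounded convergence, the cost of the design tends to $J(\tilde\nu)$ under the two successive limits. Letting $\varepsilon\to0$ gives $C_s\le J(\nu)$. ∎
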